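\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathds 1}
\newcommand{\iu}{\mathrm i\mkern1mu}
\newcommand{\fin}{f_{\sf in}}
\newcommand{\fout}{f_{\sf out}}
\newcommand{\fmix}{f_{\sf mix}}
\newcommand{\rto}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
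\DeclareMathOperator{\linspan}{span}

\title{Algebraic Criteria for Cooling to a Given Rank, Prescribed Spectra, and Controllability of Markovian Quantum Systems with Fast Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lindblad equations on $\C^n$ with fixed noise and fast control over the whole unitary group. Malvetti, vom Ende, Dirr, and Schulte-Herbr\"uggen characterized when such a system can be cooled to a pure state. We extend their theorem to every rank $d<n$. A full-rank spectrum can be made to converge to one of rank $d$ exactly when the Lindblad terms share a non-reducing invariant subspace of dimension $d$, and a time-independent Hamiltonian then suffices. We also determine when every spectrum of rank $d$ with simple non-zero eigenvalues belongs to an attractive fixed point for some time-independent Hamiltonian. For full rank, this happens exactly when the noise is non-unital and its Lindblad terms are simultaneously triangularizable. The proofs answer two questions left open by those authors. Finally, we find all approximately reachable ranks, and we show that the system is approximately controllable if and only if it is coolable and the Lindblad terms share invariant subspaces of all dimensions. In that case every full-rank state is reachable exactly.
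\end{abstract}

\section{Introduction}

Hamiltonian controls alone cannot change the eigenvalues of a density matrix. Cooling, and more generally the preparation of a given spectrum, must therefore draw on the noise. When the noise is fixed by the hardware, one would like to read off from its Lindblad terms $V_1,\dots,V_r$ which of these tasks are feasible, and whether they need time-dependent controls.

We consider finite-dimensional systems with time-independent Markovian noise \cite{GKS,Lindblad} and arbitrarily fast unitary control. The eigenvalues then obey a control system of their own on the standard simplex. This reduction appears in \cite{Sklarz,Rooney} and was made rigorous at degenerate spectra in \cite{MDES}. Using it, Malvetti, vom Ende, Dirr, and Schulte-Herbr\"uggen proved the following coolability theorem \cite[Thm.~4.7]{MEDS}.\footnote{Statement numbers for \cite{MEDS,SW,TV} refer to the arXiv versions.} A pure state can be approached from a mixed one if and only if the $V_k$ have a common eigenvector which is not a common eigenvector of the $V_k^*$, and then a time-independent Hamiltonian is enough. Our main aim is to extend this theorem from pure states to states of arbitrary rank.

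For higher ranks the results of \cite{MEDS} are partial. Convergence to rank $d$ is characterized there by the unboundedness of a flow ratio. The necessity of the corresponding algebraic condition is proved for $d=1$, for $d=n-1$, and for generators with trivial commutant, and the general case is left open \cite[Rem.~4.14]{MEDS}. For approximate reachability of faces and for reverse coolability, the necessary conditions differ from the sufficient ones \cite[Props.~4.19, 4.21]{MEDS}, so no algebraic criterion for approximate controllability results. The same paper characterizes the systems in which every spectrum is stabilizable, meaning that it can be held by fast switching \cite[Thm.~3.8]{MEDS}. It asks when every spectrum is strongly stabilizable, meaning that one fixed eigenbasis is enough \cite[Sec.~3.3]{MEDS}.

Time-independent Hamiltonians have a longer history. Invariant and attractive subspaces were analyzed in \cite{BN,Kraus,SW}, and Ticozzi and Viola \cite{TV} determined when a Hamiltonian can make a given subspace attractive. Any state can be made attractive if the noise may be designed too \cite{TSW}. For fixed noise, \cite{SGB,LRG} give equations that test whether a given state can be made stationary. Our question is different: we ask for which noise these equations can be solved for all spectra. Approximate controllability is known for a switchable bath at temperature zero \cite{CDC}. Work following \cite{MEDS} has addressed time-optimal cooling \cite{Mcool}, the single qubit \cite{Mqubit,Wang}, and robust implementations of stabilizing generators \cite{WangLiu}. To our knowledge the questions above have remained open.

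\section*{Outline and Main Results}

Section~\ref{sec:tools} fixes the setting. A common invariant subspace of the $V_k$ is called \emph{lazy}, and we call it a \emph{sink} if its orthocomplement is not lazy. The coolability condition of \cite{MEDS} asks for a sink of dimension one.

In Section~\ref{sec:stab} we prove that every spectrum is strongly stabilizable exactly when the $V_k$ are simultaneously triangularizable (Thm.~\ref{thm:strong}). For each $d$, we then characterize the systems in which time-independent Hamiltonians can prepare all spectra of rank $d$ with simple non-zero eigenvalues (Thm.~\ref{thm:spectra}). In particular, a single non-normal Lindblad term allows one to prepare every simple spectrum of full rank (Cor.~\ref{cor:full}).

In Section~\ref{sec:reach} we show that convergence from full rank to rank $d<n$ is possible if and only if there is a sink of dimension $d$ (Thm.~\ref{thm:cool}). We then compute the approximately reachable ranks and faces (Thm.~\ref{thm:ranks}). For $d=1$, Theorems~\ref{thm:spectra}, \ref{thm:cool}, and~\ref{thm:ranks} give back the coolability theorem. Necessary and sufficient algebraic conditions for reverse coolability (Prop.~\ref{prop:reverse}) and for approximate controllability (Thm.~\ref{thm:control}) follow. Table~\ref{tab} collects the criteria.

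\section{Tools and Methods}\label{sec:tools}

Let $2\le n<\infty$. A \emph{state} is a positive semi-definite $n\times n$ matrix of trace one. The full control system is
\begin{equation}\label{B}\tag{\sf B}
\dot\rho(t)=-\Big(L+\iu\sum_j u_j(t)\ad_{H_j}\Big)\rho(t).
\end{equation}
The controls $u_j$ are real and locally integrable, with no bound on their size. The finitely many Hermitian matrices $H_j$ are such that the $\iu H_j$ generate a Lie algebra containing $\mathfrak{su}(n)$.

\subsection{Kossakowski--Lindblad Generators and their Lazy Subspaces}

We fix a representation
\[
L=\iu\ad_{H_0}+\sum_{k=1}^r\Gamma_{V_k},\qquad
\Gamma_V(\rho)=\tfrac12(V^*V\rho+\rho V^*V)-V\rho V^*.
\]
The system is \emph{unital} if $-L(\one)=\sum_k[V_k,V_k^*]$ vanishes. As in \cite{MEDS}, a \emph{time-independent Hamiltonian} is an arbitrary Hermitian matrix $H$ added to $H_0$. It is a constant control in \eqref{B} when the $H_j$ span the Hermitian matrices modulo $\one$. With $L^H=L+\iu\ad_H$ we have
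\[
-L^H(\rho)=\sum_kV_k\rho V_k^*-K\rho-\rho K^*,\qquad K=\iu(H_0+H)+\tfrac12\sum_kV_k^*V_k.
\]
A \emph{fixed point} is a state in $\ker L^H$. It is \emph{attractive} if $e^{-tL^H}\rho_0$ converges to it for every state $\rho_0$. We use three standard facts \cite[Props.~1, 4, Eq.~(11), Thm.~1]{SW}. A fixed point always exists. Its support is invariant under $K$ and all $V_k$. It is attractive if and only if it is unique.

\begin{definition}
A subspace $S\subseteq\C^n$ is \emph{lazy} if $V_kS\subseteq S$ for all $k$. A lazy subspace is
\begin{enumerate}[(i),nosep]
\item \emph{reducing} if $S^\perp$ is lazy too, and a \emph{sink} otherwise;
\item \emph{scalar} if each $V_k|_S$ is a multiple of the identity;
\item \emph{inert} if it is both reducing and scalar, and \emph{active} otherwise.
\end{enumerate}
\end{definition}

Thus $S$ is reducing if and only if the orthogonal projection $P_S$ commutes with all $V_k$, and hence with all $V_k^*$. Subspaces of an inert subspace are inert.

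\subsection{Reduced Control System}

Let $\Delta^{n-1}\subset\R^n$ be the standard simplex, with vertices $e_1,\dots,e_n$, and let $\Delta^{n-1}_\downarrow$ be its set of non-increasing vectors. The \emph{rank} of $\lambda\in\Delta^{n-1}$ is its number of non-zero entries. We write $F_d=\conv(e_1,\dots,e_d)$ and denote the barycenter of this face by $b_d$.

For a unitary $U$ with columns $u_1,\dots,u_n$ put
\[
J_{ij}(U)=\sum_k|\langle u_i|V_k|u_j\rangle|^2,\qquad
(-L_U\lambda)_i=\sum_{j\ne i}\big(J_{ij}(U)\lambda_j-J_{ji}(U)\lambda_i\big).
\]
For every $H$, the vector $L_U\lambda$ is the diagonal of $L^H(U\diag(\lambda)U^*)$ in the basis $(u_i)$. The matrix $J(U)$ is \emph{irreducible} if no proper non-empty set of columns of $U$ spans a lazy subspace.

Let $\mathfrak L$ be the compact set of all $-L_U$. The reduced system and its relaxation are
\begin{align}
\dot\lambda(t)&\in\mathfrak L\,\lambda(t),\label{R}\tag{\sf R}\\
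\dot\lambda(t)&\in\conv(\mathfrak L)\,\lambda(t),\label{C}\tag{\sf C}
\end{align}
with absolutely continuous solutions. Their reachable sets have the same closure by the relaxation theorem \cite[Ch.~2.4, Thm.~2]{AC}. We write $\lambda\rto\mu$ if $\mu$ lies in the closure of the set reachable from $\lambda$. This relation is transitive, because the propagators are stochastic matrices and do not increase $\ell^1$-distances. Both systems are symmetric under permutations $\pi$ of the coordinates, since $L_{U\pi}=\pi^\top L_U\pi$.

\begin{proposition}[{\cite[Thm.~2.4, Cor.~2.5, Prop.~4.1]{MEDS}}]\label{prop:equiv}
The non-increasingly ordered spectrum of any solution of \eqref{B}, or of $\dot\rho=-L^H\rho$, solves \eqref{R}. If $\rho_0$ has spectrum $\lambda$, then the closure of its reachable set in \eqref{B} consists of the states $U\diag(\mu)U^*$ with $U$ unitary and $\lambda\rto\mu$.
\end{proposition}

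\subsection{Flows}

Let $\|\cdot\|$ be the Frobenius norm. For a subspace $S$ with $P=P_S$ and $P^\perp=\one-P$, set
\[
\fin(S)=\sum_k\|PV_kP^\perp\|^2,\quad
\fout(S)=\sum_k\|P^\perp V_kP\|^2,\quad
\fmix(S)=\sum_k\min_{c\in\C}\|PV_kP-cP\|^2.
\]
The first two are the inflow and outflow of \cite[Def.~4.8]{MEDS}. All three are continuous on each Grassmannian. A subspace is lazy if and only if $\fout=0$, and it is then a sink if and only if $\fin>0$. Since $\fin(S)-\fout(S)=\tr(P\sum_k[V_k,V_k^*])$, unital systems have no sinks.

For $I\subseteq\{1,\dots,n\}$ define the linear functional $q_I(x)=\sum_{i\notin I}x_i$, and abbreviate $q_d=q_{\{1,\dots,d\}}$. Then
\begin{equation}\label{eq:balance}
q_I(-L_U\lambda)=\sum_{i\notin I,\,j\in I}J_{ij}(U)\lambda_j-\sum_{i\in I,\,j\notin I}J_{ij}(U)\lambda_j.
\end{equation}
Let $S=\linspan(u_i:i\in I)$. The coefficients in the first sum add up to $\fout(S)$, and those in the second to $\fin(S)$. Hence, for non-empty $I$ and $\lambda\in\Delta^{n-1}$,
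\begin{equation}\label{eq:lower}
q_I(-L_U\lambda)\ge\big(\min_{i\in I}\lambda_i\big)\fout(S)-q_I(\lambda)\fin(S).
\end{equation}
Moreover, the sum of the $J_{ij}(U)$ over distinct $i,j\in I$ is at most $\fmix(S)$.

\section{Stabilizability and Prescribed Spectra}\label{sec:stab}

We first look for an eigenbasis in which a given spectrum is at rest. We then turn such a basis into a Hamiltonian with an attractive fixed point.

\subsection{Strongly Stabilizable Systems}

Following \cite{MEDS}, a point $\lambda\in\Delta^{n-1}$ is \emph{stabilizable} if $0\in\conv(\mathfrak L)\lambda$, and \emph{strongly stabilizable} if $L_U\lambda=0$ for some $U$.

\begin{theorem}\label{thm:strong}
The following are equivalent.
\begin{enumerate}[(i),nosep]
\item Every point of $\Delta^{n-1}$ is stabilizable.
\item The $V_k$ are simultaneously triangularizable.
\item Every point of $\Delta^{n-1}$ is strongly stabilizable.
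\end{enumerate}
If they hold and the system is non-unital, then for each $\lambda$ of rank $n$ there is $U$ such that $L_U\lambda=0$ and $J(U)$ is irreducible.
\end{theorem}

The equivalence of (i) and (ii) is \cite[Thm.~3.8]{MEDS}, and (iii) trivially implies (i). The rest needs two lemmas. The first selects a suitable triangularization.

\begin{lemma}\label{lem:flag}
Suppose the $V_k$ are simultaneously triangularizable.
\begin{enumerate}[(i),nosep]
\item If there is no one-dimensional sink, the $V_k$ are diagonal in a common orthonormal basis.
\item If the system is non-unital, there are sinks $S_1\subset\dots\subset S_{n-1}$ with $\dim S_j=j$, and an index $1\le m\le n-1$, such that $P_{S_m}$ commutes with the projection onto every reducing subspace.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take an orthonormal basis in which all $V_k$ are upper triangular. The first vector is a common eigenvector, so it spans a reducing line. This makes the second vector a common eigenvector, and we continue inductively.

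(ii) By (i) there is a one-dimensional sink. Let $V_k$ act on it as $a_k\in\C$, and put
\[
E=\bigcap_k\ker(V_k-a_k\one),\qquad E_0=E\cap\bigcap_k\ker(V_k^*-\bar a_k\one),\qquad E_1=E\cap E_0^\perp.
\]
Every subspace of $E$ is lazy, and it is reducing exactly when it lies in $E_0$. Hence $E_1\ne0$, and all non-zero subspaces of $E_1$ are sinks. Let $W$ be the smallest reducing subspace containing $E_1$. Then $W\ne E_1$, and
\[
0\subsetneq E_1\subseteq E_1\oplus W^\perp\subsetneq\C^n
\]
is a chain of lazy subspaces. By the Jordan--H\"older theorem it refines to a complete flag $(S_j)$ of lazy subspaces. The non-zero members inside $E_1$ are sinks. Suppose a member containing $E_1$ is reducing. It contains $W$, so it does not lie in $E_1\oplus W^\perp$. It therefore contains $W^\perp$ as well and equals $\C^n$. Thus $S_1,\dots,S_{n-1}$ are sinks.

An orthogonal projection commuting with all $V_k$ and $V_k^*$ preserves $E$ and $E_0$. It therefore commutes with $P_{E_1}=P_E-P_{E_0}$, and we take $m=\dim E_1$.
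\end{proof}

The second lemma provides a family of bases that degenerate to a given flag in every possible order. These are the eigenbases of the Jacobi matrices with a fixed spectrum. The family is classical in the theory of the Toda lattice \cite{Moser}, where its closure is known to be homeomorphic to a permutohedron \cite{Tomei,BFR}. We prove the two properties that we need.

Let $\Lambda=\diag(1,\dots,n)$. For $x\in\R^n$ put $w=(e^{x_1},\dots,e^{x_n})^\top$. The vectors $w,\Lambda w,\dots,\Lambda^{n-1}w$ are linearly independent. Let $Q(x)$ be the orthogonal matrix whose columns arise from them by Gram--Schmidt orthonormalization, and set $U(x)=Q(x)^\top$. This matrix depends continuously on $x$. Write $D_I$ for the projection onto $\linspan(e_i:i\in I)$, and $D_j=D_{\{1,\dots,j\}}$.

\begin{lemma}\label{lem:jacobi}
The following hold.
\begin{enumerate}[(i),nosep]
\item The matrix $T=U(x)\Lambda U(x)^*$ is real, symmetric, and tridiagonal, with $T_{j+1,j}\ne0$ for all $j<n$.
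\item Let $I$ be non-empty and proper, and put $g_I(x)=\min_{i\in I}x_i-\max_{j\notin I}x_j$. Then $U(x)D_IU(x)^*\to D_{|I|}$ along every sequence with $g_I(x)\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $j$-th column of $Q(x)$ is $p(\Lambda)w$ for a polynomial $p$ of degree exactly $j-1$. For $j<n$, its image under $\Lambda$ lies in the span of the first $j+1$ columns but not of the first $j$. Since $T=Q^\top\Lambda Q$ is symmetric, the claim follows.

(ii) Let $d=|I|$ and $N=(i^{\,l-1})_{i\le n,\,l\le d}$. Denote by $N_I$ and $N_{I^c}$ the submatrices with rows in $I$ and outside $I$. The Vandermonde matrix $N_I$ is invertible. The first $d$ columns of $Q(x)$ span the range of $\diag(w)N$. This range is the graph, over the range of $D_I$, of the matrix with entries
\[
e^{x_j-x_i}(N_{I^c}N_I^{-1})_{ji}=O(e^{-g_I(x)}),\qquad j\notin I,\ i\in I.
\]
Hence $QD_dQ^\top-D_I\to0$. Conjugating by $Q^\top$ gives the claim.
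\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Assume (ii). A unital system has no sinks, so Lemma~\ref{lem:flag}(i) gives $U$ with $L_U=0$. Now let the system be non-unital. The strongly stabilizable points form a closed set by compactness of the unitary group. It thus suffices to prove the last assertion of the theorem.

Fix $\lambda$ with smallest entry $\lambda_{\min}>0$. Choose orthonormal coordinates in which the flag of Lemma~\ref{lem:flag}(ii) satisfies $P_{S_j}=D_j$. On $\R^n_0=\{x:\sum_ix_i=0\}$ consider the continuous map
\[
\Phi:\R^n_0\to\R^n_0,\qquad\Phi(x)=-L_{U(x)}\lambda.
\]

\emph{The map $\Phi$ has a zero.} For non-empty proper $I$, let $S_I(x)$ be the range of $U(x)D_IU(x)^*$. By \eqref{eq:balance},
\[
\sum_{i\in I}\Phi_i(x)=-q_I(\Phi(x))\ge\lambda_{\min}\fin(S_I(x))-\fout(S_I(x)).
\]
As $g_I(x)\to\infty$, the right-hand side tends to $\lambda_{\min}\fin(S_{|I|})>0$ by Lemma~\ref{lem:jacobi}(ii). So there are $c,C,g_0>0$, independent of $I$, such that $\sum_{i\in I}\Phi_i(x)$ is at least $c$ when $g_I(x)\ge g_0$, and at least $-C$ always.

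Given $x$, order its entries non-increasingly. Let $I_j$ consist of the first $j$ indices in this order, and put $g_j=g_{I_j}(x)\ge0$ for $1\le j<n$. If $\bar g=\max_{1\le j<n}g_j\ge g_0$, summation by parts gives
\[
\langle x,\Phi(x)\rangle=\sum_{j=1}^{n-1}g_j\sum_{i\in I_j}\Phi_i(x)\ge c\bar g-nCg_0.
\]
On $\R^n_0$ we have $\bar g\to\infty$ as $\|x\|\to\infty$. Hence $\langle x,\Phi(x)\rangle>0$ on a sphere of large radius $a$. If $\Phi$ had no zero in the enclosed ball, then $x\mapsto-a\Phi(x)/\|\Phi(x)\|$ would be a self-map of that ball without a fixed point, contradicting Brouwer's theorem.

\emph{At any zero $x$, the matrix $J(U(x))$ is irreducible.} Suppose $S_I(x)$ is lazy for some non-empty proper $I$. Then the left-hand side and the first sum in \eqref{eq:balance} vanish. Since $\lambda_{\min}>0$, the inflow vanishes too, so $S_I(x)$ is reducing. Its projection $\Pi=U(x)D_IU(x)^*$ commutes with $D_m$ by Lemma~\ref{lem:flag}(ii), and with $T$ by construction. For $1\le j<n$,
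\[
D_jT(\one-D_j)TD_j=T_{j+1,j}^2\,(D_j-D_{j-1}).
\]
So if $\Pi$ commutes with $D_j$, it commutes with $D_{j-1}$. Descending from $j=m$, we find that $\Pi$ commutes with $D_1$, that is, $\Pi e_1\in\{0,e_1\}$. The vector $e_1$ is cyclic for $T$ by Lemma~\ref{lem:jacobi}(i). Therefore $\Pi\in\{0,\one\}$, a contradiction.
\end{proof}

\subsection{Attractive Fixed Points with Prescribed Spectrum}

Let $\Sigma_d=\{\lambda\in F_d:\lambda_1>\dots>\lambda_d>0\}$. We call $\lambda\in\Delta^{n-1}_\downarrow$ \emph{assignable} if, for some time-independent Hamiltonian $H$, the generator $-L^H$ has an attractive fixed point with spectrum $\lambda$. Since $\Sigma_1=\{e_1\}$, the case $d=1$ of the next theorem is the equivalence (i)$\Leftrightarrow$(ii) of \cite[Thm.~4.7]{MEDS}.

\begin{theorem}\label{thm:spectra}
For $1\le d\le n$ the following are equivalent.
\begin{enumerate}[(i),nosep]
\item There is a lazy subspace $S$ of dimension $d$, with restrictions $A_k=V_k|_S$, such that
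\begin{enumerate}[(a),nosep]
\item the $A_k$ are simultaneously triangularizable,
\item $S$ is a sink if $d<n$,
\item $\sum_k[A_k,A_k^*]\ne0$ if $d>1$.
\end{enumerate}
\item Every point of $\Sigma_d$ is assignable.
\item The assignable points of $\Sigma_d$ are dense in $\Sigma_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Fix $\lambda\in\Sigma_d$ and put $\Gamma_S=\sum_k\Gamma_{A_k}$. We first find a Hamiltonian $H_S$ on $S$ such that $-(\iu\ad_{H_S}+\Gamma_S)$ has an attractive fixed point with eigenvalues $\lambda_1,\dots,\lambda_d$. This is trivial for $d=1$. For $d>1$, apply Theorem~\ref{thm:strong} on $S$. It gives an orthonormal basis $u_1,\dots,u_d$ with irreducible matrix $J$ in which $\Gamma_S(\rho)$ has zero diagonal, where $\rho=\sum_i\lambda_i|u_i\rangle\langle u_i|$. As in \cite{SGB} and \cite[Prop.~3.2]{MEDS}, define a Hermitian $H_c$ with zero diagonal by
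\[
\langle u_i|H_c|u_j\rangle=\iu\,\frac{\langle u_i|\Gamma_S(\rho)|u_j\rangle}{\lambda_j-\lambda_i},\qquad i\ne j.
\]
Then $\iu[H_c+\omega\rho,\rho]+\Gamma_S(\rho)=0$ for all real $\omega$. By Lemma~\ref{lem:unique}, the state $\rho$ is attractive on $S$ for $H_S=H_c+\omega\rho$ with $\omega$ large. If $d=n$, take $H=H_S-H_0$. If $d<n$, extend $H_S$ by Lemma~\ref{lem:extend}.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i): We use widely separated eigenvalues, as in \cite[Lem.~3.10]{MEDS}. Choose assignable $\lambda^{(\nu)}\in\Sigma_d$ with $\lambda^{(\nu)}_{j+1}/\lambda^{(\nu)}_j\to0$ for $j<d$. Let $U_\nu\diag(\lambda^{(\nu)})U_\nu^*$ be corresponding attractive fixed points. Their supports $S^{(\nu)}$ are lazy. The $i$-th row of $L_{U_\nu}\lambda^{(\nu)}=0$ gives
\[
J_{ij}(U_\nu)\lambda_j^{(\nu)}\le\lambda_i^{(\nu)}\sum_k\|V_k\|^2,\qquad i\ne j.
\]
Hence $J_{ij}(U_\nu)\to0$ whenever $j\le d$ and $i>j$. Pass to a subsequence with $U_\nu\to U$. For each $j\le d$ the first $j$ columns of $U$ span a lazy subspace. So the $S^{(\nu)}$ converge to a lazy subspace satisfying (a).

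Let $\mathcal V$ be the algebra generated by $\one$ and the $V_k$. By the Wedderburn theorem, applied to $\mathcal V$ modulo its radical, some $z\in\mathcal V$ acts as zero on all one-dimensional simple modules and as the identity on all other simple modules. For a lazy subspace $S$, the number $\tr(P_Sz)=\tr(z|_S)$ is the total dimension of its composition factors of dimension greater than one. It is an integer, it is continuous in $S$, and it vanishes exactly when (a) holds. Hence $S=S^{(\nu)}$ satisfies (a) for large $\nu$.

This $S$ satisfies (b) by Lemma~\ref{lem:support}. If $\sum_k[A_k,A_k^*]=0$, the same lemma shows that $P_S/d$ is a fixed point. By uniqueness $\lambda^{(\nu)}=b_d$, which forces $d=1$. This proves (c).
\end{proof}

For full rank, time-dependent controls do not enlarge the class of systems that can converge to a dense set of spectra.

\begin{corollary}\label{cor:full}
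The following are equivalent.
\begin{enumerate}[(i),nosep]
\item The system is non-unital and the $V_k$ are simultaneously triangularizable.
\item Every spectrum with $\lambda_1>\dots>\lambda_n>0$ is assignable.
\item A dense subset of $\Delta^{n-1}_\downarrow$ consists of limits, as $t\to\infty$, of solutions of \eqref{C} starting at $b_n$.
\end{enumerate}
In particular, they hold if $r=1$ and $V_1$ is not normal.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:spectra} gives (i)$\Rightarrow$(ii), and Proposition~\ref{prop:equiv} gives (ii)$\Rightarrow$(iii). Assume (iii). If a solution $\lambda(t)$ converges to $\mu$, then its mean velocity $(\lambda(t)-\lambda(0))/t$ tends to zero, and so does the distance of this mean to the compact convex set $\conv(\mathfrak L)\mu$. Thus $\mu$ is stabilizable. The stabilizable points form a closed, permutation-invariant set, so they fill the simplex. Theorem~\ref{thm:strong} now yields triangularizability. The system is non-unital, since otherwise no solution could leave $b_n$.
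\end{proof}

The restriction to simple spectra cannot be dropped, because $\one/n$ is never a fixed point of a non-unital system.

\section{Reachability, Coolability and Controllability}\label{sec:reach}

We now determine what arbitrary time-dependent controls can achieve near the boundary of the simplex. All the obstructions come from the following lemma. The case $d=1$ of part (i) is \cite[Lem.~4.5]{MEDS}.

\begin{lemma}\label{lem:flow}
Let $1\le d\le n-1$.
\begin{enumerate}[(i),nosep]
\item If there is no sink of dimension $d$, then there is $R_d\ge0$ such that $\fin\le R_d\fout$ on all subspaces of dimension $d$.
\item If there is no active lazy subspace of dimension $d$, then there is $R\ge0$ such that $\fin+\fmix\le R\fout$ on all subspaces of dimension $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Grassmannian is compact, so it suffices to prove each bound near every $S$. This is immediate by continuity if $\fout(S)>0$. Otherwise $S$ is lazy, hence reducing by assumption, and $V_k=A_k\oplus B_k$ on $S\oplus S^\perp$.

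The graphs $S_X$ of the linear maps $X:S\to S^\perp$ with $\|X\|<1$ form a neighborhood of $S$. The maps
\[
Y=\begin{pmatrix}\one\\X\end{pmatrix}(\one+X^*X)^{-1/2},\qquad
Y'=\begin{pmatrix}-X^*\\\one\end{pmatrix}(\one+XX^*)^{-1/2}
\]
are isometries onto $S_X$ and $S_X^\perp$, and
\[
Y'^*V_kY=(\one+XX^*)^{-1/2}(B_kX-XA_k)(\one+X^*X)^{-1/2}.
\]
The same formula holds with $V_k^*,A_k^*,B_k^*$ in place of $V_k,A_k,B_k$. Introduce the linear maps
\[
\delta X=(B_kX-XA_k)_k,\qquad\delta'X=(B_k^*X-XA_k^*)_k.
\]
The two outer factors above have singular values in $[2^{-1/2},1]$, so
\begin{equation}\label{eq:compare}
\tfrac14\|\delta X\|^2\le\fout(S_X)\le\|\delta X\|^2,\qquad
\tfrac14\|\delta'X\|^2\le\fin(S_X)\le\|\delta'X\|^2.
\end{equation}
If $\delta X=0$ and $\|X\|<1$, then $S_X$ is lazy, hence reducing, and so $\delta'X=0$. By scaling, $\ker\delta\subseteq\ker\delta'$. Thus $\delta'$ factors linearly through $\delta$, and $\|\delta'X\|\le C\|\delta X\|$ for some $C$. Now \eqref{eq:compare} gives $\fin(S_X)\le4C^2\fout(S_X)$, which proves (i).

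In case (ii) we also have $A_k=a_k\one$. Then
\[
Y^*(V_k-a_k\one)Y=(\one+X^*X)^{-1/2}X^*(B_kX-XA_k)(\one+X^*X)^{-1/2}.
\]
Hence $\fmix(S_X)\le\|\delta X\|^2\le4\fout(S_X)$. Together with (i), this proves (ii).
\end{proof}

Motion towards and along a face is produced by averaging over permutations, a device taken from \cite[Props.~4.12, 4.21]{MEDS}. A scalar sink needs an extra step, in which the state leaves the face and then returns to it.

\begin{lemma}\label{lem:segment}
Let $S$ be an active lazy subspace of dimension $d$, where $1\le d\le n$.
\begin{enumerate}[(i),nosep]
\item For $\lambda\in F_d$ and $s\in[0,1]$ we have $\lambda\rto s\lambda+(1-s)b_d$.
\item If $S$ is a sink, then for every $\lambda\in\Delta^{n-1}$ we have $\lambda\rto b_d$, and some solution of \eqref{C} starting at $\lambda$ converges to a point of $\relint F_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the first $d$ columns of $U$ span $S$, and average $-L_{U\pi}$ over all permutations preserving $\{1,\dots,d\}$. The resulting element of $\conv(\mathfrak L)$ generates a flow with
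\begin{equation}\label{eq:average}
\dot\nu_i=\alpha\sum_{j\le d}(\nu_j-\nu_i)+\beta q_d(\nu)\quad(i\le d),\qquad q_d(\dot\nu)=-d\beta\,q_d(\nu).
\end{equation}
Here $\alpha$ is the mean of $J_{ij}(U)$ over distinct $i,j\le d$, and $\beta$ is the mean over $i\le d<j$. Empty means are zero.

If $S$ is not scalar, choose $u_1$ not to be a common eigenvector. Then $\alpha>0$, and on $F_d$ the flow is $\dot\nu=d\alpha(b_d-\nu)$. This proves (i) for non-scalar $S$.

If $S$ is a sink, then $\beta>0$ and the lazy subspace $\C^n$ is not scalar. By the previous paragraph, any $\lambda$ can be steered in \eqref{C} to $\nu=s\lambda+(1-s)b_n$, for $0<s<1$. From there, follow \eqref{eq:average}. If $\alpha>0$, the limit is $b_d$. If $\alpha=0$, the limit is the point of $F_d$ with entries $\nu_i+q_d(\nu)/d$ for $i\le d$. In both cases it lies in $\relint F_d$ and tends to $b_d$ as $s\to0$. This proves (ii).

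Finally, if $S$ is a scalar sink and $\lambda\in F_d$, then $\alpha=0$ and the limit is $s\lambda+(1-s)b_d$. Taking closures completes the proof of (i).
\end{proof}

\subsection{Directly Reachable Faces}

We can now extend the coolability theorem to all ranks. In the terminology of \cite{MEDS}, condition (iv) below says that $F_d$ is directly reachable, and (v) says that the $d$-dimensional flow ratio is unbounded. Their equivalence is \cite[Prop.~4.12]{MEDS}, and the sufficiency of (i) for attracting a subspace goes back to \cite[Thm.~2]{TV}. The necessity of (i) answers the question of \cite[Rem.~4.14]{MEDS}.

\begin{theorem}\label{thm:cool}
For $1\le d\le n-1$ the following are equivalent.
\begin{enumerate}[(i),nosep]
\item There is a sink of dimension $d$.
\item There is a time-independent Hamiltonian $H$ such that, for every state $\rho_0$, the solution $e^{-tL^H}\rho_0$ converges exponentially fast to a state of rank at most $d$. The rank is exactly $d$ if $\rho_0$ has full rank.
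\item From every initial point, some solution of \eqref{C} converges to a point of $\relint F_d$.
\item Some solution of \eqref{C} starting outside $F_d$ converges to a point of $\relint F_d$.
\item There is no constant $R$ such that $\fin\le R\fout$ on all subspaces of dimension $d$.
\end{enumerate}
Moreover, for $2\le d\le n-1$, some $-L^H$ has an attractive fixed point of rank $d$ if and only if there is a non-scalar sink of dimension $d$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Let $S$ be a sink of dimension $d$. If $S$ is scalar, put $H_S=0$, so that the dynamics on $S$ is trivial. Otherwise, Lemma~\ref{lem:unique} gives $H_S$ for which the dynamics on $S$ has an attractive fixed point with support $S$. In both cases the semigroup on $S$ converges and has a fixed point $\rho_\infty$ with support $S$. Extend $H_S$ by Lemma~\ref{lem:extend}. Then every solution converges exponentially fast to a state supported in $S$. If $\rho_0$ has full rank, then $\rho_0\ge c\rho_\infty$ for some $c>0$. The evolution preserves this inequality, so the limit has rank $d$.

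(ii)$\Rightarrow$(iv): Apply Proposition~\ref{prop:equiv} to the solution starting at $\one/n$.

(i)$\Rightarrow$(iii) is Lemma~\ref{lem:segment}(ii), and (iii)$\Rightarrow$(iv) is trivial.

(iv)$\Rightarrow$(v): Let $\lambda(t)$ be such a solution and put $q(t)=q_d(\lambda(t))$. By \eqref{eq:lower} we have $\dot q\ge-Cq$ for a constant $C$, so $q(t)>0$ for all $t$. Suppose $\fin\le R\fout$. For large $t$ we have $\min_{i\le d}\lambda_i(t)\ge Rq(t)$, and then $\dot q\ge0$ by \eqref{eq:lower}. This contradicts $q(t)\to0$.

(v)$\Rightarrow$(i) is Lemma~\ref{lem:flow}(i).

For the last assertion, the construction above gives an attractive fixed point of rank $d$ when $S$ is not scalar. Conversely, the support of such a fixed point is a sink by Lemma~\ref{lem:support}. If it were scalar, the dynamics on it would be Hamiltonian and would have at least $d\ge2$ fixed points.
\end{proof}

\subsection{Approximately Reachable Faces and Ranks}

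A face can also be approached by first cooling to a smaller rank. Two invariants govern all such routes:
\begin{align*}
\mathcal A&=\{d:\text{there is an active lazy subspace of dimension }d\},\\
d_*&=\text{the least dimension of a sink, or $n$ if there is none}.
\end{align*}
We begin with one obstruction for each of them.

\begin{lemma}\label{lem:barrier}
Let $d<d_*$ and $\kappa_d=\prod_{j=1}^d(1+R_j)^{-1}$, with $R_j$ from Lemma~\ref{lem:flow}(i). Every solution of \eqref{C} satisfies
\[
q_I(\lambda(t))\ge\kappa_d\,q_I(\lambda(0))\qquad\text{for all }t\ge0\text{ and all }I\text{ with }|I|=d.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ both sides equal one. Let $d\ge1$ and $q(t)=q_I(\lambda(t))$. For $i\in I$, the induction hypothesis gives
\[
\lambda_i(t)=q_{I\setminus\{i\}}(\lambda(t))-q(t)\ge\kappa_{d-1}q(0)-q(t).
\]
Whenever $q(t)\le\kappa_dq(0)$, the right-hand side is at least $R_dq(t)$. By \eqref{eq:lower}, $\dot q\ge0$ at almost all such times. So $q$ cannot fall below $\kappa_dq(0)$.
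\end{proof}

Thus, for $d<d_*$, no control can shrink the weight outside the $d$ largest eigenvalues by more than a fixed factor.

\begin{lemma}\label{lem:repel}
If $\mu$ has rank $d\notin\mathcal A$ and $\lambda\rto\mu$, then $\lambda=\mu$.
\end{lemma}

\begin{proof}
If $d=n$, all $V_k$ are scalar and $\mathfrak L=\{0\}$. Let $d<n$. By symmetry we may take $\mu\in\relint F_d$. Suppose $\lambda\ne\mu$, and put
\[
h(\nu)=\sum_{i\le d}|\nu_i-\mu_i|,\qquad\varepsilon=\tfrac12\min_{i\le d}\mu_i.
\]
On the simplex we have $0\le q_d\le h$, and $h$ vanishes only at $\mu$. With $R$ from Lemma~\ref{lem:flow}(ii), choose $0<\eta<h(\lambda)$ such that $(1+R)\eta\le\varepsilon$.

Let $h(\nu)\le\eta$ and $v=-L_U\nu$. Evaluate the flows at the span of the first $d$ columns of $U$. By \eqref{eq:lower} and the definition of $L_U$,
\[
q_d(v)\ge(2\varepsilon-\eta-R\eta)\fout\ge\varepsilon\fout,\qquad
\sum_{i\le d}|v_i|\le2\fmix+\fin+\fout\le(2R+1)\fout.
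\]
So $\sum_{i\le d}|v_i|\le Cq_d(v)$ with $C=(2R+1)/\varepsilon$. It follows that $h+Cq_d$ is non-decreasing along solutions while $h\le\eta$.

Suppose a solution starting at $\lambda$ arrives at a point $\nu$ with $h(\nu)<\eta$. Comparing with the last earlier time at which $h=\eta$, we get
\[
(1+C)h(\nu)\ge h(\nu)+Cq_d(\nu)\ge\eta.
\]
Hence $h\ge\eta/(1+C)$ on the whole reachable set, contradicting $\lambda\rto\mu$.
\end{proof}

From the dimension of a sink upwards, activity is no additional restriction.

\begin{lemma}\label{lem:active}
If there are a lazy subspace of dimension $d$ and a sink of dimension at most $d$, then $d\in\mathcal A$.
\end{lemma}

\begin{proof}
Let $S$ be the lazy subspace and $W$ the sink, and suppose $d\notin\mathcal A$. Then $S$ is inert. As $\one-P_S$ commutes with the $V_k$, the subspace $W'=(\one-P_S)W$ is lazy. Choose $S'\subseteq S$ of dimension $d-\dim W'$. Then $S'\oplus W'$ is lazy of dimension $d$, hence inert, and so $W'$ is inert. The orthogonal sum $S\oplus W'$ is therefore reducing, and each $V_k$ is normal on it. This sum contains $W$. Invariant subspaces of a normal matrix are reducing, so $W$ is reducing, a contradiction.
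\end{proof}

As in \cite{MEDS}, the face $F_d$ is \emph{approximately reachable} if $\lambda\rto\mu$ for some $\lambda\notin F_d$ and $\mu\in\relint F_d$.

\begin{theorem}\label{thm:ranks}
The following hold.
\begin{enumerate}[(i),nosep]
\item In each of \eqref{B}, \eqref{R}, and \eqref{C}, the ranks that occur in the closure of the reachable set of an initial point of rank $m$ are exactly
\[
\{m\}\cup\{d\in\mathcal A:d\ge\min(m,d_*)\}.
\]
\item For $d<n$, the face $F_d$ is approximately reachable if and only if $d\ge d_*$ and there is a lazy subspace of dimension $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:equiv} and symmetry, it suffices to consider $\lambda\in\relint F_m$. Suppose $\lambda\rto\mu$, where $\mu$ has rank $d\ne m$. Then $d\in\mathcal A$ by Lemma~\ref{lem:repel}. If $d<m$, the support $I$ of $\mu$ satisfies $q_I(\lambda)>0=q_I(\mu)$, so $d\ge d_*$ by Lemma~\ref{lem:barrier}.

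Conversely, let $d\in\mathcal A$. If $d\ge m$, then $\lambda\in F_d$ and $\lambda\rto b_d$ by Lemma~\ref{lem:segment}(i). If $d_*\le d<m$, then a sink of dimension $d_*$ exists, and Lemma~\ref{lem:segment} gives $\lambda\rto b_{d_*}\rto b_d$.

(ii) Necessity follows from Lemmas~\ref{lem:barrier} and~\ref{lem:repel}. For sufficiency, Lemma~\ref{lem:active} gives $d\in\mathcal A$, and then $b_n\rto b_{d_*}\rto b_d$.
\end{proof}

\subsection{Reverse Coolable and Controllable Systems}

The system is \emph{reverse coolable} if $e_1\rto\mu$ for all $\mu\in\Delta^{n-1}_\downarrow$. By \cite[Prop.~4.21]{MEDS}, lazy subspaces of dimensions $2,\dots,n$ are necessary for this, and non-scalar ones are sufficient. The exact condition lies in between.

\begin{proposition}\label{prop:reverse}
The system is reverse coolable if and only if $\{2,\dots,n\}\subseteq\mathcal A$.
\end{proposition}

\begin{proof}
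Necessity follows from Lemma~\ref{lem:repel}. For sufficiency, we show by induction on $d$ that $e_1\rto\mu$ for all $\mu\in F_d\cap\Delta^{n-1}_\downarrow$. The case $d=1$ is trivial. For $d\ge2$, put $s=1-d\mu_d\in[0,1]$. Then $\mu=s\nu+(1-s)b_d$ for some $\nu\in F_{d-1}\cap\Delta^{n-1}_\downarrow$. The induction hypothesis and Lemma~\ref{lem:segment}(i) give $e_1\rto\nu\rto\mu$.
\end{proof}

To pass from approximate to exact reachability, we need accessibility at every state. Generic accessibility is \cite[Prop.~3.13]{MEDS}; see also \cite{KDH} for a general Lie-theoretic treatment.

\begin{lemma}\label{lem:rankcond}
If the system is non-unital, then \eqref{B} satisfies the Lie algebra rank condition at every Hermitian matrix of trace one.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the real Lie algebra of linear maps generated by $L$ and the $\iu\ad_{H_j}$. It contains $\ad_{\mathfrak{su}(n)}$, so it is invariant under conjugation by every $\Ad_U$. It therefore contains the Haar average $\bar L$ of $\Ad_UL\Ad_U^{-1}$. Put $\Theta(\rho)=\tr(\rho)\one/n$, and note that $\Theta L=0$. Schur's lemma gives $\bar L=\gamma(\mathrm{id}-\Theta)$. Taking traces of these linear maps,
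\[
(n^2-1)\gamma=\sum_k\big(n\|V_k\|^2-|\tr V_k|^2\big)>0,
\]
because some $V_k$ is not scalar. Hence $\mathfrak g$ contains $[\bar L,L]/\gamma=L\Theta$. On matrices of trace one, this is the constant vector field $L(\one)/n\ne0$. Its unitary conjugates span the traceless Hermitian matrices, since the adjoint representation is irreducible.
\end{proof}

A control system is \emph{approximately controllable} if the reachable set of every point is dense in the state space.

\begin{theorem}\label{thm:control}
The following are equivalent.
\begin{enumerate}[(i),nosep]
\item The $V_k$ have a common invariant subspace of every dimension $1,\dots,n-1$, and a common eigenvector which is not a common eigenvector of the $V_k^*$.
\item The system \eqref{R} is approximately controllable.
\item The system \eqref{B} is approximately controllable.
\item In \eqref{B}, every state can be steered to every full-rank state exactly and in finite time.
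\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): There is a one-dimensional sink, so $\mathcal A=\{1,\dots,n\}$ by Lemma~\ref{lem:active}. Lemma~\ref{lem:segment}(ii) and Proposition~\ref{prop:reverse} give $\lambda\rto e_1\rto\mu$ for all $\lambda\in\Delta^{n-1}$ and $\mu\in\Delta^{n-1}_\downarrow$. Permutation symmetry removes the ordering of $\mu$.

(ii)$\Rightarrow$(iii) follows from Proposition~\ref{prop:equiv}.

(iii)$\Rightarrow$(i): All ranks occur in the closure of the reachable set of $\one/n$. By Theorem~\ref{thm:ranks}(i), $d_*=1$ and $\{1,\dots,n-1\}\subseteq\mathcal A$.

(iii)$\Rightarrow$(iv): By (i) there is a sink, so the system is non-unital and Lemma~\ref{lem:rankcond} applies. Krener's theorem \cite{Krener} states that, under the rank condition, the reachable set of every point has non-empty interior. Apply it to the time-reversed system on the manifold of full-rank states. For each full-rank target, it yields a non-empty open set of states that can be steered to that target exactly. By (iii), this open set can be entered from every initial state.

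(iv)$\Rightarrow$(iii) holds because the full-rank states are dense.
\end{proof}

\begin{remark}
The following examples separate the conditions above. Here $\sigma_x,\sigma_z$ are Pauli matrices and $\sigma_-=|1\rangle\langle2|$.
\begin{enumerate}[(a)]
\item For the $\Lambda$-system $V_1=|1\rangle\langle3|$, $V_2=|2\rangle\langle3|$ on $\C^3$, the proper lazy subspaces are the subspaces of $\linspan(e_1,e_2)$. All the non-zero ones are scalar sinks. Theorem~\ref{thm:control} applies, although the sufficient condition of \cite[Prop.~4.21]{MEDS} fails. By Theorem~\ref{thm:cool}, no Hamiltonian produces an attractive fixed point of rank two. Thus \cite[Lem.~4.11]{MEDS} needs a non-scalar subspace when $d\ge2$.
\item Let $V_k=0\oplus B_k$ on $\C^2\oplus\C^3$, where the $B_k$ generate $\C^{3\times3}$. There are lazy subspaces of all dimensions, but the only two-dimensional one is inert. The system is not reverse coolable, so the necessary condition of \cite[Prop.~4.21]{MEDS} is not sufficient.
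\item The terms $V_1=\sigma_-\oplus\sigma_x$ and $V_2=0\oplus\sigma_z$ on $\C^4$ satisfy Theorem~\ref{thm:control}(i) but are not simultaneously triangularizable. Every full-rank state can be reached exactly, yet a non-empty open set of spectra is not stabilizable.
\item The unital system $V_1=\sigma_x\oplus\sigma_x\oplus0$, $V_2=\sigma_z\oplus\sigma_z\oplus0$ on $\C^5$ is reverse coolable by Proposition~\ref{prop:reverse}. It is an exception to \cite[Thm.~5.9(iii), Cor.~5.10]{MEDS} at the degenerate initial spectrum $e_1$.
\end{enumerate}
The statements of \cite{MEDS} qualified in (a) and (d) are not used in this paper.
\end{remark}

\section{Conclusions}

For finite-dimensional systems with fixed Markovian noise and fast unitary control, the coolability theorem of \cite{MEDS} extends in three directions.
\begin{enumerate}[(1)]
\item \emph{Rank.} Convergence from full rank to rank $d<n$ is possible exactly when there is a sink of dimension $d$. Time-dependent controls are never needed for it (Theorem~\ref{thm:cool}).
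\item \emph{Spectrum.} Theorem~\ref{thm:spectra} decides when all spectra of rank $d$ with simple non-zero eigenvalues are assignable. Its proof rests on the fact that stabilizable systems are strongly stabilizable (Theorem~\ref{thm:strong}).
\item \emph{Controllability.} The invariants $d_*$ and $\mathcal A$ determine the approximately reachable ranks, reverse coolability, and approximate controllability (Theorem~\ref{thm:ranks}, Proposition~\ref{prop:reverse}, Theorem~\ref{thm:control}).
\end{enumerate}
These are existence results. They do not give optimal convergence rates or bounds on the size of the Hamiltonians.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Necessary and sufficient conditions. In the rows on faces, $d<n$.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline\hline
Property & Algebraic condition & Reference\\
\hline
all points strongly stabilizable & triangularizable & Thm.~\ref{thm:strong}\\
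all simple full-rank spectra assignable & triangularizable and non-unital & Cor.~\ref{cor:full}\\
$F_d$ directly reachable & sink of dimension $d$ & Thm.~\ref{thm:cool}\\
$F_d$ approximately reachable & $d\ge d_*$, lazy subspace of dimension $d$ & Thm.~\ref{thm:ranks}\\
reverse coolable & $\{2,\dots,n\}\subseteq\mathcal A$ & Prop.~\ref{prop:reverse}\\
approximately controllable & $d_*=1$, lazy subspaces of all dimensions & Thm.~\ref{thm:control}\\
\hline\hline
\end{tabular}
\end{table}

\appendix
\section{Time-Independent Hamiltonians}

The lemmas below are variants of results in \cite{BN,SW,TV} and \cite[App.~C]{MEDS}. We include proofs of the precise forms used above.

Let $\mathcal B(S)$ be the space of matrices $X$ with $X=P_SXP_S$. If $S$ is invariant under $K$ and all $V_k$, then $L^H$ leaves $\mathcal B(S)$ invariant and acts on it as
\begin{equation}\label{eq:restrict}
\iu\ad_{H_S}+\sum_k\Gamma_{A_k},\qquad H_S=P_S(H_0+H)|_S,\quad A_k=V_k|_S.
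\end{equation}

\begin{lemma}\label{lem:support}
Let $S$ be the support of an attractive fixed point of $-L^H$. Then $L^H$ acts on $\mathcal B(S)$ as in \eqref{eq:restrict}, and $S$ is a sink unless $S=\C^n$.
\end{lemma}

\begin{proof}
The support is invariant under $K$ and the $V_k$, which gives the first claim. If $S$ is reducing, it is also invariant under $\sum_kV_k^*V_k$, and hence under $H_0+H$. Then $P_S$ commutes with the Hamiltonian and with all $V_k$, so $\tr(P_S\rho(t))$ is conserved. Attractivity forces $S=\C^n$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $J(U)$ be irreducible, and let $Z$ be a Hermitian matrix with simple spectrum whose eigenvectors are the columns of $U$. For every Hermitian $H$ and all sufficiently large $\omega$, the generator $-L^{H+\omega Z}$ has an attractive fixed point of full rank. A unitary $U$ with irreducible $J(U)$ exists whenever some $V_k$ is not scalar.
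\end{lemma}

\begin{proof}
Suppose there are singular fixed points along a sequence $\omega\to\infty$. A subsequence of their supports converges to a proper non-zero subspace. It is invariant under all $V_k$ and under $\lim K/\omega=\iu Z$. It is thus a lazy subspace spanned by columns of $U$, contradicting irreducibility. So for large $\omega$ all fixed points have full rank. The line through two distinct fixed points would contain a singular one. Hence the fixed point is unique, and therefore attractive.

Let $V_k$ be non-scalar and $i\ne j$. The real analytic function $U\mapsto\langle u_i|V_k|u_j\rangle$ is not identically zero, since $u_j$ need not be an eigenvector. The unitary group is connected, so the product of these functions over all $i\ne j$ is non-zero at some $U$. For this $U$, the matrix $J(U)$ is irreducible.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $S$ be a sink and let $H_S$ be a Hamiltonian on $S$. Suppose the semigroup generated by $-(\iu\ad_{H_S}+\sum_k\Gamma_{A_k})$ converges as $t\to\infty$. Then there is $H$ such that $e^{-tL^H}$ extends this semigroup and every state converges exponentially fast to a fixed point supported in $S$. In particular, a fixed point that is attractive on $S$ becomes attractive on $\C^n$.
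\end{lemma}

\begin{proof}
On $S\oplus S^\perp$ write $V_k=\left(\begin{smallmatrix}A_k&C_k\\0&B_k\end{smallmatrix}\right)$. Since $S$ is a sink, $G=\sum_kC_k^*C_k\ne0$. In the discrete Fourier transform of an eigenbasis of $G$, all diagonal entries of $G$ equal $\tr(G)/\dim S^\perp>0$. Let $Z$ be Hermitian on $S^\perp$, diagonal in this basis, and with simple spectrum. With $P=P_S$, define the Hermitian matrix $\tilde H=H_0+H$ by
\[
P\tilde HP=H_S,\qquad P^\perp\tilde HP=\tfrac\iu2P^\perp\sum_kV_k^*V_kP,\qquad P^\perp\tilde HP^\perp=\omega Z.
\]
Then $P^\perp KP=0$, so \eqref{eq:restrict} holds. The block $\sigma=P^\perp\rho P^\perp$ obeys the closed equation
\[
\dot\sigma=\mathcal G_\omega(\sigma):=-\iu\omega[Z,\sigma]-\sum_k\Gamma_{B_k}(\sigma)-\tfrac12(G\sigma+\sigma G),
\]
and $\tr\mathcal G_\omega(\sigma)=-\tr(G\sigma)$.

For large $\omega$, the kernel of $\mathcal G_\omega$ contains no state. Otherwise there would be states $\sigma_\omega$, along a sequence $\omega\to\infty$, with $\tr(G\sigma_\omega)=0$ and $[Z,\sigma_\omega]=O(1/\omega)$. A limit point $\sigma$ would be diagonal in the eigenbasis of $Z$ and satisfy $\tr(G\sigma)=0$, which is impossible.

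Fix such a large $\omega$. Along any solution, $\tr\sigma(t)$ is non-increasing. If its limit were positive, a limit point of the averages $t^{-1}\int_0^t\sigma(s)\,ds$ would be a non-zero positive semi-definite element of $\ker\mathcal G_\omega$. Hence $\sigma(t)\to0$, and by positivity $\rho(t)-P\rho(t)P\to0$.

States span $\C^{n\times n}$, so the map induced by $-L^H$ on $\C^{n\times n}/\mathcal B(S)$ has only eigenvalues with negative real part. Every matrix is therefore the sum of an element of $\mathcal B(S)$ and a matrix that decays to zero under $e^{-tL^H}$. It follows that $e^{-tL^H}$ converges, with all limits in $\mathcal B(S)\cap\ker L^H$. A convergent matrix semigroup converges exponentially fast.
\end{proof}

\end{document}
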